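\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\tr}{tr}

\title{\large\bf The Bethe formula for quantum outputs on sparse random factor graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation is exact on trees, and on large random graphs its fixed points are expected to determine how much the observations reveal about the hidden variables. Here we prove this when the observations are quantum states. Consider $n$ i.i.d.\ variables from a finite alphabet and a Poisson number of observations, of mean $\alpha n$. Each is produced by a fixed channel with finite-dimensional quantum output, acting on $K$ uniformly chosen variables. We show that the Holevo information per variable converges to the minimum of a Bethe functional over the fixed points of belief propagation with quantum messages, where messages may be infinite-dimensional. The outputs may be mixed, and no symmetry, convexity or uniqueness assumption is needed. This gives the equivocation of sparse-graph codes with Poisson variable degrees on every such channel, and the exact density at which past observations become correlated with a new one. The results are information-theoretic and do not provide an efficient decoder.
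\end{abstract}

\section{Introduction}

Belief propagation (BP) plays two roles in the theory of graphical models. It is an algorithm, and it is also a way of calculating what the best algorithm could achieve. Its fixed points are the stationary points of the Bethe free energy~\cite{yfw}. For inference on a large random factor graph, the cavity method predicts that the best fixed point gives the exact mutual information between variables and observations, even when BP itself does not find that fixed point~\cite{mm,zk}. The prediction underlies the calculation of optimal decoding thresholds and of the limits of community detection. It has been proved for classical models satisfying a convexity hypothesis~\cite{montanari05,ckpz}, and for certain models whose nontrivial fixed point is unique~\cite{yp}. Without such hypotheses, Dominguez and Mourrat obtained a one-sided bound for block models and, assuming that the limit exists, a representation by an unspecified critical point~\cite{dm1,dm2}.

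Renes extended BP to channels with pure quantum outputs by passing quantum messages~\cite{renes}. He asked how to treat graphs with loops and outputs which are not pure, and suggested the variational description of BP for the first question and quantum sufficiency for the second. For pure states much has since been learned. The algorithm is optimal for tree codes and trellis codes~\cite{pr22,pr25}, it decodes random low-density parity-check (LDPC) codes up to its tree threshold~\cite{mprp}, and that threshold equals a classical reconstruction threshold~\cite{jnz}. Pure-state channels are special because they are dual to classical channels~\cite{duality}. For mixed outputs there are suboptimal message-passing decoders~\cite{bmp}, but we know of no general formula for the information available to an optimal receiver.

In this paper we prove the Bethe formula for arbitrary classical-quantum (CQ) channels on factor graphs whose factors are placed independently and uniformly. There are two obstacles. The first is that a quantum observer has no posterior distribution, so the usual statement that the posterior factorizes has no direct meaning. We replace it by a statement about channels and prove it using quantum sufficiency. The second is that we have no convexity with which to fix the sign of the error in an interpolation argument. We instead interpolate between two models with a common cyclic symmetry, and show that the error vanishes.

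Several ideas come from the classical literature. Revealing variables to remove correlations is due to Montanari~\cite{montanari08}, and concentration of messages was deduced from that of the free energy in~\cite{bp}. Interpolation goes back to~\cite{gt}. Spatial coupling was used as a proof technique in~\cite{gmu,barbier}. Lemma~\ref{lem:front} adapts the shift argument of~\cite{yedla,kumar}, and our last step is an area argument as in~\cite{mmu}.

Section~\ref{sec:bp} sets up the message-passing rules and states the formula. Section~\ref{sec:indep} shows that quantum messages behave as if independent, and Section~\ref{sec:proof} completes the proof. Applications are in Section~\ref{sec:app}, and we close with some open questions.

\section{Belief propagation on random factor graphs}
\label{sec:bp}

Fix an alphabet $\cX$ of size $q$, a distribution $p$ of full support, an integer $K\ge1$, and CQ channels $V$ and $W$ with finite-dimensional outputs and with inputs in $\cX$ and $\cX^K$, respectively. The model has parameters $\theta=(\alpha,h)\in[0,\infty)\times[0,1]$. The variables $X=(x_1,\dots,x_n)$ are drawn independently from $p$. Each is sent through $V$, and is also revealed, or \emph{pinned}, with probability $h$. There are $\mathrm{Poisson}(\alpha n)$ factors. Each picks $K$ positions independently and uniformly, and sends their values through $W$.

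The receiver's system $B$ consists of the graph, the pins and all channel outputs. We want the Holevo information $I_n(\theta)=I(X;B)$. The main case is $h=0$. Randomly chosen positions are always known to the receiver, and logarithms are natural. We may assume that $W$ first permutes its inputs at random and announces the permutation, since this does not change $I_n$.

\subsection{Messages and the Bethe functional}

As in~\cite{renes}, we regard a message as the effective channel from a variable to the observations behind it. These channels grow under iteration, so we allow infinite dimensions. A \emph{message} is a family $a=(a_x)_{x\in\cX}$ of normal states on a von Neumann algebra. Its Holevo information is $\chi(a)=\sum_xp(x)D(a_x\|\sum_{x'}p(x')a_{x'})\le\log q$. We write $b\preceq a$ if some channel maps every $a_x$ to $b_x$, and call the messages \emph{equivalent}, $a\simeq b$, if this holds in both directions. The perfect message $\top$ reveals $x$. A convex combination of messages always means that one is selected at random, independently of $x$, and the selection is announced.

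The variable node convolution is $(a\circledast b)_x=a_x\otimes b_x$. The two rules of BP are as follows.
\begin{itemize}
\item The factor message $R(a)$ draws hidden values $x_2,\dots,x_K$ from $p$ and, on input $x$, outputs $W(x,x_2,\dots,x_K)\otimes a_{x_2}\otimes\dots\otimes a_{x_K}$.
\item The variable message $E(r)$ is the convolution of $V$, a pin of probability $h$, and $\mathrm{Poisson}(\alpha K)$ copies of $r$.
\end{itemize}
Put $T=E\circ R$. A \emph{fixed point} is a message with $Ta\simeq a$.

Let $x_1,\dots,x_K$ be independent, let $A_j$ be the output of $a_j$ on input $x_j$, and let $C$ be the output of $W$. The information gained from this factor is
\[
G(a_1,\dots,a_K)=I(x_1\dots x_K;C\,|\,A_1\dots A_K).
\]
It is symmetric in its arguments and affine in each. Write $G(a)=G(a,\dots,a)$, and define the \emph{Bethe functional}
\begin{equation}
\cB_\theta(a)=\chi(Ta)+\alpha K\,G(\top,a,\dots,a)-\alpha(K-1)\,G(a).
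\end{equation}

\begin{theorem}\label{thm:main}
For all $p$, $K$, $V$, $W$ and $\theta$ as above,
\[
\lim_{n\to\infty}\frac{I_n(\theta)}n=\cB_*(\theta):=\min_{a:\ Ta\simeq a}\cB_\theta(a).
\]
In particular, the limit exists and the minimum is attained.
\end{theorem}

We need a few inequalities, all consequences of the standard properties of relative entropy~\cite{op}. Let $J(r|b)=\chi(r\circledast b)-\chi(b)$. It is affine in each argument, and we extend it and $G$ linearly to formal differences of messages. By the chain rule,
\begin{equation}\label{eq:GJ}
G(b,a_2,\dots,a_K)=J(r|b)+G(\top,a_2,\dots,a_K),
\end{equation}
where $r$ is the message from $x_1$ to $CA_2\dots A_K$.

If $b$ and $r$ have outputs $A$ and $Y$, Donald's identity gives $J(r|b)=\chi(r)-I(A;Y)$. Applying data processing to both expressions for $J$, we find for $b\preceq a$ and $r'\preceq r$ that
\begin{equation}\label{eq:lip}
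0\le J(r|b)-J(r|a)\le\chi(a)-\chi(b),\qquad
0\le J(r|b)-J(r'|b)\le\chi(r)-\chi(r').
\end{equation}
By \eqref{eq:GJ}, the first pair of inequalities also holds for each argument of $G$.

Call $b$ a \emph{subsystem} of $a$ if $a$ has output $A\otimes A'$, with $I(A;A')<\infty$, and $b$ is its restriction to $A$. In this case $J(r|b)-J(r|a)=I(A';AY)-I(A';A)$, which decreases when $Y$ is processed. Hence
\begin{equation}\label{eq:ssa}
J(r'-r\,|\,a)\ge J(r'-r\,|\,b)\qquad\text{if $r'\preceq r$ and $b$ is a subsystem of $a$.}
\end{equation}

\subsection{Limits of messages}

For faithful normal states, let $[D\psi:D\varphi]_t$ denote the Connes cocycle. For density matrices it is $\psi^{it}\varphi^{-it}$. Given a finite family $(\psi_y)$ with average $\varphi$, its \emph{moments} are the expectations in $\varphi$ of all words in the unitaries $[D\psi_y:D\varphi]_t$ and their inverses. We use three known facts, for families with any finite index set.
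\begin{itemize}
\item[(F1)] A channel which preserves the Holevo information of a family can be reversed on that family. For faithful states, if restriction to a subalgebra preserves it, then the cocycles coincide with those of the restricted states. If the cocycles lie in a subalgebra invariant under the modular group of $\varphi$, then the $\varphi$-preserving conditional expectation onto it preserves every $\psi_y$~\cite{petz,jp}.
\item[(F2)] Families of faithful states with the same moments are equivalent~\cite{gj}.
\item[(F3)] Along a free ultrafilter, a sequence of normal states $\varphi_n$ has a limit $\varphi$, a normal state on the Groh--Raynaud ultraproduct. This construction is linear and carries channels to channels. The corner supporting $\varphi$ is the Ocneanu ultraproduct, whose elements are represented by bounded sequences. If $c^{-1}\varphi_n\le\psi_n\le c\varphi_n$ for a fixed $c$, then $[D\psi:D\varphi]_t$ is represented by the sequence $[D\psi_n:D\varphi_n]_t$~\cite{raynaud,ah}.
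\end{itemize}
The last assertion is Theorem~4.1 of~\cite{ah}, applied to $\varphi_n\oplus\psi_n$ on $2\times2$ matrices. From now on, a \emph{limit} of messages means a limit along a free ultrafilter. Thus every sequence has one.

\begin{lemma}\label{lem:limits}
Limits preserve $\chi$ and $\preceq$. Up to equivalence, they commute with tensor products, convex combinations, $R$ and $E$, and a constant sequence has itself as limit. In particular they preserve $J$, $G$ and $\cB_\theta$. If $b_n\preceq a_n$ and $\chi(a_n)-\chi(b_n)\to0$, the two limits are equivalent.
\end{lemma}

\begin{proof}
Let $\varphi$ be the average state of $a$, and put $\psi_x=(1-\epsilon)a_x+\epsilon\varphi$ for $0<\epsilon<1$. These states lie within a fixed factor of $\varphi$, and the $a_x$ are fixed linear combinations of them. Their Holevo information differs from $\chi(a)$ by at most $\epsilon\log q+h_2(\epsilon)$, where $h_2$ is the binary entropy.

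The relative entropy $D(\psi_x\|\varphi)$ is the mean of the distribution with characteristic function $\psi_x([D\psi_x:D\varphi]_t)$. Since the two states are comparable, this distribution has uniformly exponential tails. So (F3) gives convergence of the means, and letting $\epsilon\to0$ gives convergence of $\chi$.

By (F3) the moments also converge. Cocycles of product states are tensor products, so their moments multiply. Then (F2) gives the claims about tensor products and constant sequences. The other operations consist of tensor products, linear combinations of states, and direct sums with fixed summable weights. The last claim follows from (F1).
\end{proof}

\section{Independence of quantum messages}
\label{sec:indep}

We work with a larger family of models. Fix integers $L\ge w\ge1$, and take $L$ blocks of $n$ variables, indexed by $\mathbb Z_L$. The channel $V$ and the pins act as before. For $s\in[0,1]$ and each $j\in\mathbb Z_L$ there are two kinds of factors:
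\begin{itemize}
\item $\mathrm{Poisson}((1-s)\alpha n)$ factors choose their positions uniformly in block $j$;
\item $\mathrm{Poisson}(s\alpha n)$ factors choose them uniformly in the window of blocks $j,\dots,j+w-1$.
\end{itemize}
At $s=0$ we have $L$ independent copies of the original model. At $s=1$ we have the \emph{coupled ring}. Throughout this section all outputs of $V$ and $W$ are assumed to have full rank. Implied constants do not depend on $n$, $s$ or $h$.

A \emph{test} is a CQ channel on $\cX$ with finite-dimensional outputs of full rank. We first show that postselection hardly changes the conditional entropy.

\begin{lemma}\label{lem:conc}
Let $B'$ consist of $B$ and the outputs of a fixed test at $m$ independent uniform positions of one block, where $0\le m\le n$. Postselect on a contraction $F$ in the algebra of $B$, and suppose the success probability $\pi$ is bounded away from zero. Then $H(X|B')$ changes by $O(\sqrt n)$.
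\end{lemma}

\begin{proof}
Let $\Gamma$ record the positions of all factors, pins and tests. Let $\rho$ be the state of either $B'$ or $XB'$, and let $S$ be the set of variables which that system reveals. Then $-\log\rho=-\log\Pr(\Gamma)+\mathsf H$. Here $\mathsf H=-\log\Lambda$, and $\Lambda$ is $p(x_S)$ times the state of the channel outputs given $\Gamma$ and $x_S$. We claim that $\operatorname{Var}_\rho\mathsf H=O(n)$.

Every output state lies between $\kappa^{-1}\mathbf 1$ and $\mathbf 1$, for some constant $\kappa$. If $\Lambda'$ is obtained by tracing out one output, then $\kappa^{-1}\Lambda'\otimes\mathbf 1\le\Lambda\le\Lambda'\otimes\mathbf 1$. The logarithm is operator monotone, so deleting an output changes $\mathsf H$ by at most $\log\kappa$ in norm.

Given $X$ and $\Gamma$, the outputs are in a product state $\omega$. Averaging over single outputs defines commuting orthogonal projections for the inner product $\tr\omega A^*A'$. The Efron--Stein inequality therefore applies, and bounds the variance of $\mathsf H$ in $\omega$ by $(\log\kappa)^2$ times the number of outputs.

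It remains to consider $\tr\omega\mathsf H$ as a function of $X$ and $\Gamma$. Adding or moving a factor or a test changes it by $O(1)$. Once the outputs adjacent to $v$ are deleted, it depends on $x_v$ and on whether $v$ is pinned only through a term $-\log p(x_v)$. So changing these changes it by $O(1+\deg v)$. The classical Efron--Stein and Poisson Poincar\'e inequalities now prove the claim.

The postselected state $F\rho F^*/\pi$ has the same nonzero spectrum as $\tau=\rho^{1/2}F^*F\rho^{1/2}/\pi$, and $\tau\le\rho/\pi$. Its entropy is $-\tr\tau\log\rho-D(\tau\|\rho)$, where
\[
0\le D(\tau\|\rho)\le\log\frac1\pi,\qquad
|\tr\tau\mathsf H-\tr\rho\mathsf H|\le\sqrt{\operatorname{Var}_\rho\mathsf H/\pi}.
\]
The distribution of $\Gamma$ under $\tau$ is the same for $B'$ and for $XB'$. Its contribution therefore cancels from $H(X|B')$.
\end{proof}

Let $a_n$ be the message from $x_v$ to $B$, for $v$ uniform in a given block. By cyclic symmetry, the choice of block does not matter. Let $G_n(i_1,\dots,i_K)=I(X;C|B)$ be the information gained from one new factor whose positions are uniform in the blocks $i_1,\dots,i_K$. Finally, let $U$ consist of $m=\lceil n^{2/3}\rceil$ independent uniform positions from each block, and put
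\[
\epsilon_n=I(x_v;x_U|B).
\]
The next lemma says that, if $\epsilon_n$ is small, the single system $B$ acts on the new factor like $K$ independent copies of itself.

\begin{lemma}\label{lem:indep}
Let $n\to\infty$ along any sequence, with $s$ and $h$ allowed to vary, and suppose $\epsilon_n\to0$. Then $G_n(i_1,\dots,i_K)-G(a_n)\to0$ for all $i_1,\dots,i_K$.
\end{lemma}

\begin{proof}
It suffices to prove this along each free ultrafilter.

\emph{Commuting algebras.} For $j=1,\dots,K$, adjoin to $B$ two independent uniform positions in block $i_j$, called the samples $j$ and $j'$. Give each sample $e$ a hidden label $y_e$. With probability $1/2$ it is the value at that position, and otherwise it is a fresh draw from $p$. The labels are asymptotically independent, with law $p$.

Let $\varphi$ be the limiting state of $B$ and the positions, and let $\cM$ be the Ocneanu ultraproduct. For a set $S$ of samples, let $\varphi_{y_S}$ be the limiting state conditioned on their labels. It is within a fixed factor of $\varphi$. The states conditioned on the true values are fixed linear combinations of these, so equivalence of families can be checked using the labels.

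For $e\notin S$, data processing gives $I(y_e;y_S|B)\le\epsilon_n$. In the limit, discarding $y_S$ thus loses no information about $y_e$. By (F1),
\[
[D\varphi_{y_ey_S}:D\varphi_{y_S}]_t=[D\varphi_{y_e}:D\varphi]_t=:u_{e,y_e}(t).
\]
The chain rule for cocycles now gives
\begin{equation}\label{eq:product}
[D\varphi_{y_S}:D\varphi]_t=\prod_{e\in S}u_{e,y_e}(t),
\end{equation}
with the factors in any order.

Let $\sigma$ be the modular group of $\varphi$, and let $u$, $u'$ belong to different samples. Each of $u$, $u'$ and $uu'$ obeys the cocycle identity $u(t+t')=u(t)\sigma_t(u(t'))$. Comparing the three identities shows that $u'(t)$ commutes with $\sigma_t(u(t'))=u(t)^*u(t+t')$. It also commutes with $u(t)$, and hence with $u(t+t')$ for every $t'$. The algebras $\cA_e$ generated by the cocycles of different samples therefore commute, as in an exact quantum Markov chain~\cite{hjpw}.

\emph{The center.} The state could still be correlated across these algebras. For a word $f$ in the cocycles of one sample, let $f_e\in\cA_e$ be its value for sample $e$. Averaging over the position of a sample is a $\varphi$-preserving conditional expectation, and so it passes to $\cM$. Let $Q_{j,f}$ be the average of $f_j$, which is also the average of $f_{j'}$. It is represented by operators on $B$ alone.

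Averaging the commutation relations over the primed samples shows that $Q_{j,f}$ commutes with $\cA_1,\dots,\cA_K$. Averaging again shows that the $Q$'s commute with each other. Let $\cZ$ be the algebra they generate, and let $\cA$ be generated by $\cZ,\cA_1,\dots,\cA_K$. Then $\cZ$ is central in $\cA$. Since $\sigma$ maps words to words, $\cA$ is invariant under $\sigma$. Averaging over all the samples gives
\begin{equation}\label{eq:center}
\varphi\bigl(Pf^{(1)}_1\cdots f^{(K)}_K\bigr)
=\varphi\bigl(PQ_{1,f^{(1)}}\cdots Q_{K,f^{(K)}}\bigr),\qquad P\in\cZ.
\end{equation}

Let $c$ be the limiting channel from the values of samples $1,\dots,K$ to $\cM$. Let $a$ be the limit of $a_n$, which is equivalent to each marginal of $c$. For a nonzero projection $P\in\cZ$, let $c_P$ be obtained by postselecting on $P$, and call its marginals $a^1_P,\dots,a^K_P$.

The success probability is $\varphi(P)$ for every input. Indeed, $P$ does not act on the positions, and the empirical distribution of $X$ in each block tends to $p$. By (F1) and \eqref{eq:product}, the conditional expectation onto $\cA$ preserves the states of $c$. Since $P\in\cA$, it also preserves those of $c_P$. We may therefore restrict all these channels to $\cA$, where $P$ is central. It follows that, for any finite partition of $\mathbf 1$ into projections of $\cZ$,
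\begin{equation}\label{eq:mix}
c\simeq\sum_P\varphi(P)\,c_P,\qquad a\simeq\sum_P\varphi(P)\,a^j_P .
\end{equation}
The cocycles of $c_P$ are those in \eqref{eq:product}, multiplied by $P$.

\emph{The center does not affect information gains.} Represent $P$ by contractions $F_n$ on $B$, and use the subscript $F$ for quantities after postselection. Apply a fixed test $r$ at $m$ independent uniform positions of block $i_j$, obtaining outputs $Y_1,\dots,Y_m$. These are independent given $X$, before and after postselection. Strong subadditivity and Lemma~\ref{lem:conc} give
\[
m\,I(X;Y_1|B)_F\ge I(X;Y_1\dots Y_m|B)_F=I(X;Y_1\dots Y_m|B)+O(\sqrt n).
\]
Expand the last information by the chain rule. In each term, replace the earlier outputs by all of $x_U$. By \eqref{eq:lip}, this decreases the term and leaves at least $J(r|a_n)-\epsilon_n$. Dividing by $m$ and taking the limit, we get $J(r|a^j_P)\ge J(r|a)$.

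The same holds for $\mathbf 1-P$, if it is nonzero, so \eqref{eq:mix} forces
\[
J(r|a^j_P)=J(r|a).
\]
By Lemma~\ref{lem:limits}, this extends to every $r$ which is a limit of tests. The messages $a$ and $a^j_P$ are such limits, as we may discard graphs of vanishing total probability and add a little noise. So are the factor messages built from them. Using \eqref{eq:GJ} to replace one argument at a time, we obtain
\begin{equation}\label{eq:same}
G(a^1_P,\dots,a^K_P)=G(a).
\end{equation}

\emph{Conclusion.} For a channel $c'$ on $\cX^K$, let $\gamma(c')$ be the information gained from the output of $W$ given that of $c'$. We must show that $\gamma(c)=G(a)$.

Enumerate the $Q_{j,f}$ whose words involve only rational times. For each $k$, choose a finite partition in $\cZ$ such that each of the first $k$ is within $1/k$ of a scalar on every cell. By \eqref{eq:mix}, some cell $P_k$ has $\gamma(c_{P_k})\ge\gamma(c)$. Let $c'$ be a limit of the $c_{P_k}$. By \eqref{eq:product} and \eqref{eq:center}, its moments factorize at rational times, and by continuity at all times. So (F2) shows that $c'$ is equivalent to the tensor product of its marginals. Lemma~\ref{lem:limits} and \eqref{eq:same} then give $\gamma(c)\le\gamma(c')=G(a)$. Choosing instead cells with $\gamma(c_{P_k})\le\gamma(c)$ gives the reverse inequality.
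\end{proof}

\section{Spatial coupling and the Bethe formula}
\label{sec:proof}

\subsection{Coupling preserves the Holevo information}

We now drop the assumption of full rank.

\begin{lemma}\label{lem:ring}
For fixed $L$, $w$ and $\theta$, the Holevo information of the coupled ring is $L\,I_n(\theta)+o(n)$.
\end{lemma}

\begin{proof}
Depolarize the outputs of $V$ and $W$ by an amount $\epsilon$, one at a time. By continuity of conditional entropy~\cite{af}, each replacement changes $I(X;B)$ by an amount which vanishes with $\epsilon$, uniformly in the rest of the system. So it is enough to treat outputs of full rank.

Put $\delta=n^{-1/4}$, and write $B_h$ for the receiver's system at pinning probability $h$. The positions $U$ can be chosen among the additional pins that turn $B_h$ into $B_{h+\delta}$, except with probability $o(1)$. For $h\le1-\delta$ we therefore have
\[
\epsilon_n(s,h)\le H(x_v|B_h)-H(x_v|B_{h+\delta})+o(1).
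\]
The integral over $h$ telescopes, so $\iint\epsilon_n\,ds\,dh\to0$.

By differentiating the Poisson weights, $\partial_sI(X;B)/(\alpha nL)$ is the difference of two averages of the numbers $G_n(i_1,\dots,i_K)$. It is bounded. By Lemma~\ref{lem:indep} it tends to zero along every sequence $(s_n,h_n)$ with $\epsilon_n\to0$, because both averages are then close to $G(a_n)$. Its absolute value must therefore have integral tending to zero, since otherwise we could select a sequence contradicting this.

Integrating over $s$ proves the lemma in the sense of $L^1(dh)$. The information per variable is Lipschitz in $h$, with constant $\log q$, so the lemma holds at every $h$.
\end{proof}

\subsection{Message passing on a chain}

For a sequence of messages $(a_i)_{i\in\mathbb Z}$, define
\begin{equation}\label{eq:windows}
\bar a_j=\frac1w\sum_{l=0}^{w-1}a_{j+l},\qquad
r_j=R(\bar a_j),\qquad
\bar r_i=\frac1w\sum_{l=0}^{w-1}r_{i-l}.
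\end{equation}
One round of BP on a coupled graph replaces $a_i$ by $E(\bar r_i)$.

Let $\theta_0\le\theta$ coordinatewise, and let $a$ be a fixed point of the map $T_0$ belonging to $\theta_0$. We run BP with parameter $\theta$ on the left half-line, starting from perfect knowledge and using $a$ as the boundary condition:
\begin{equation}\label{eq:chain}
a^0_i=a\circledast\top,\quad a^{k+1}_i=E(\bar r^{\,k}_i)\quad(i\le0),
\qquad\qquad a^k_i=T_0^ka\quad(i>0).
\end{equation}

\begin{lemma}\label{lem:front}
There is a fixed point $b$ at parameter $\theta$ such that
\[
\cB_\theta(b)\le\cB_\theta(a)+\frac{2\alpha K^3\log q}{w},
\]
and such that $\lim_k\chi(a^k_i)\le\chi(b)$ and $\lim_kG(\bar a^k_i)\ge G(b)$ for all $i$.
\end{lemma}

\begin{proof}
By induction, $T_0^ka$ is a subsystem of every $a_i^k$, and $T_0^{k+1}a$ is a subsystem of every $E(\bar r^{\,k}_i)$. Indeed, the larger message consists of the same random tree together with further pins, further branches and independent labels. The two parts are independent given the tree and its variables, which have finite entropy, so their mutual information is finite.

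Induction also gives $a^k_{i+1}\preceq a^k_i$ and $a^{k+1}_i\preceq a^k_i$. Let $b_i$ be the limit in $k$, and from now on let $\bar b_j$, $r_j$ and $\bar r_i$ be formed from $(b_i)$ as in \eqref{eq:windows}. By Lemma~\ref{lem:limits}, we have $b_{i+1}\preceq b_i$, with $b_i\simeq E(\bar r_i)$ for $i\le0$ and $b_i\simeq a$ for $i>0$.

Let $b$ be a limit of $b_i$ as $i\to-\infty$. Since $\chi(b_i)$ is monotone and bounded, shifts of the sequence have equivalent limits. Thus $b$ is a fixed point, and the last two claims follow from monotonicity.

To compare the Bethe values, put $\Psi(c)=\alpha KG(\top,c,\dots,c)-\alpha(K-1)G(c)$, and write $\Delta z_i=z_{i+1}-z_i$. Then
\begin{equation}\label{eq:telescope}
\cB_\theta(a)-\cB_\theta(b)=\sum_i\Delta\chi(E\bar r_i)+\sum_j\Delta\Psi(\bar b_j).
\end{equation}

For the first sum, differentiation of the Poisson weights gives
\[
\Delta\chi(E\bar r_i)=\alpha K\int_0^1J\bigl(\Delta\bar r_i\,\big|\,E((1-t)\bar r_i+t\bar r_{i+1})\bigr)\,dt .
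\]
Here $\Delta\bar r_i=(r_{i+1}-r_{i+1-w})/w$. By \eqref{eq:lip}, setting $t=0$ in the integrand costs at most $\alpha K|\Delta\chi(E\bar r_i)|/w$. By monotonicity, these errors sum to at most $\alpha K(\log q)/w$.

For the second sum, let $g_l$ be the value of $G$ with $l$ arguments equal to $\bar b_{j+1}$ and the rest equal to $\bar b_j$. Equation \eqref{eq:GJ} gives
\[
\Delta\Psi(\bar b_j)+\alpha K\,J(\Delta r_j|\bar b_j)
=\alpha\bigl[K(g_{K-1}-g_0)-(K-1)(g_K-g_0)\bigr].
\]
Each term in the bracket is a sum of $K(K-1)$ increments $g_{l+1}-g_l$. Since $\Delta\bar b_j=(b_{j+w}-b_j)/w$, \eqref{eq:lip} shows that any two increments differ by at most $K|\Delta\chi(\bar b_j)|/w$. The right-hand sides therefore sum in absolute value to at most $\alpha K^3(\log q)/w$.

By linearity, $\sum_jJ(\Delta r_j|\bar b_j)=\sum_iJ(\Delta\bar r_i|b_i)$. The rearrangement is justified because \eqref{eq:lip} gives absolute convergence. Up to the errors above, \eqref{eq:telescope} thus equals
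\[
\alpha K\sum_i\bigl[J(\Delta\bar r_i\,|\,E\bar r_i)-J(\Delta\bar r_i\,|\,b_i)\bigr].
\]
The terms with $i\le0$ vanish. For $i>0$, apply \eqref{eq:ssa} to $\bar r^{\,k}_{i+1}\preceq\bar r^{\,k}_i$ and the subsystem $T_0^{k+1}a$ of $E\bar r^{\,k}_i$. Taking the limit in $k$ shows that these terms are nonnegative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

At $\alpha=0$ the map $T$ is constant, so it has a fixed point. Lemma~\ref{lem:front} then supplies one at every $\theta$. By Lemma~\ref{lem:limits}, a limit of a minimizing sequence of fixed points attains $\cB_*(\theta)$.

Fix one coordinate of $\theta$, and let $\partial$ denote differentiation in the other. With the message $b$ held constant, $\partial\cB_\theta(b)$ is bounded uniformly in $b$. At a fixed point, \eqref{eq:GJ} gives
\begin{equation}\label{eq:deriv}
\partial_\alpha\cB_\theta(b)=G(b),\qquad
\partial_h\cB_\theta(b)=\frac{H(p)-\chi(b)}{1-h}\quad(h<1).
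\end{equation}

Let $b$ be a minimizer at $\theta$, and let $\theta'\ge\theta$. Lemma~\ref{lem:front} with $w\to\infty$ shows that $\cB_*(\theta')\le\cB_{\theta'}(b)$. Along our line, $\cB_*$ is therefore the sum of a linear function and a nonincreasing function. It is differentiable almost everywhere, and
\begin{equation}\label{eq:envelope}
\cB_*(\theta_2)-\cB_*(\theta_1)\le\int_{\theta_1}^{\theta_2}\partial\cB_*,
\qquad \partial\cB_*(\theta)\le\partial\cB_\theta(b)\ \text{ for every minimizer $b$}.
\end{equation}

Next we bound the true information. Take the coupled ring with $L=w^2$, label its blocks $-L+1,\dots,0$, and delete the factors whose windows wrap around. Let $I_{n,w}$ be the Holevo information of the resulting chain. A factor contributes at most $K\log q$, so Lemma~\ref{lem:ring} gives
\begin{equation}\label{eq:open}
\limsup_n\Bigl|\frac{I_{n,w}}{nL}-\frac{I_n}n\Bigr|=O(1/w).
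\end{equation}
We have $\partial_hI_{n,w}=\sum_vH(x_v|B)/(1-h)$. Similarly, $\partial_\alpha I_{n,w}$ is $n$ times the sum, over the $L-w+1$ windows, of the gain from a new factor in that window.

Both quantities decrease if the receiver is given more information. Reveal the variables at distance $k$ from $v$, or from the $K$ positions of the new factor. As $n\to\infty$, these neighborhoods converge in total variation to independent Poisson trees. Given the revealed variables, the outputs outside the trees are irrelevant. The message from a tree rooted in block $i$ is obtained from $a^k_i$ in \eqref{eq:chain} by discarding the branches which the finite chain lacks.

Apply Lemma~\ref{lem:front} with $\theta_0=\theta$ and with $a$ a minimizer, and call the resulting fixed point $b^w$. Letting $k\to\infty$ and using \eqref{eq:deriv}, we obtain
\[
\ell_w(\theta):=\liminf_n\frac{\partial I_{n,w}(\theta)}{nL}
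\ge\Bigl(1-\frac1w\Bigr)\partial\cB_\theta(b^w).
\]
Every limit of the $b^w$ is a minimizer, because $\cB_\theta(b^w)\le\cB_*(\theta)+O(1/w)$. For almost every $\theta$ there is thus a minimizer $b$ with
\begin{equation}\label{eq:sandwich}
\liminf_w\ell_w(\theta)\ge\partial\cB_\theta(b)\ge\partial\cB_*(\theta).
\end{equation}
Now apply Fatou's lemma, first in $n$ and then in $w$. With \eqref{eq:envelope} and \eqref{eq:open}, this gives
\begin{equation}\label{eq:area}
\liminf_n\frac{I_n(\theta_2)-I_n(\theta_1)}n
\ge\int_{\theta_1}^{\theta_2}\liminf_w\ell_w
\ge\cB_*(\theta_2)-\cB_*(\theta_1)
\end{equation}
whenever $\theta_1\le\theta_2$ differ in one coordinate.

Finally, $I_n/n=\cB_*$ holds exactly at $\alpha=0$, where the variables are observed independently. It also holds at $h=1$, where both sides equal $H(p)$. Applying \eqref{eq:area} from $(0,h)$ to $(\alpha,h)$ gives $\liminf I_n/n\ge\cB_*$. Applying it from $(\alpha,h)$ to $(\alpha,1)$ gives $\limsup I_n/n\le\cB_*$. \qed

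\medskip
The same argument identifies the uncertainty about a single variable.

\begin{corollary}\label{cor:exit}
For every $\alpha$ and almost every $h$, there is a minimizing fixed point $b$ such that $H(x_1|B)\to H(p)-\chi(b)$.
\end{corollary}

\begin{proof}
By the theorem, \eqref{eq:area} is an equality, so \eqref{eq:sandwich} is an equality almost everywhere. The function $I_n/n$ is concave in $h$. Its derivative $H(x_1|B)/(1-h)$ therefore converges to $\partial_h\cB_*$ wherever the latter exists. Now use \eqref{eq:deriv}.
\end{proof}

\section{Applications to sparse-graph codes}
\label{sec:app}

\subsection{Equivocation under optimal decoding}

Take the variables to be uniform bits. Let $V$ be any binary-input CQ channel with finite-dimensional output, and let $W$ output the parity of its inputs without noise. The receiver then holds the syndrome and the channel output of a uniformly random word. So $\log2-\cB_*(\alpha,0)$ is the limiting equivocation per bit of a random coset of an LDPC code with check degree $K$ and Poisson variable degrees.

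If instead $V$ is trivial and $W$ sends the parity through the channel, we obtain the corresponding low-density generator-matrix code. The channel need not be symmetric in either case, and larger alphabets are treated in the same way.

The minimum can often be taken over fewer messages. The proof works unchanged within any class which contains $\top$ and is closed under equivalence, $R$, $E$, convex combinations and limits. In particular, we may always restrict to limits of finite-dimensional channels, and to classical messages if $V$ and $W$ are classical.

For the two codes above on the pure-state channel, we may restrict to a pure qubit together with a classical record of its angle. The rules $R$ and $E$ are then exactly those of~\cite{renes}. The Holevo information is thus determined by the fixed points of that algorithm, including at parameters where the algorithm is not optimal.

\subsection{The threshold for prediction}

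Let $V$ be trivial and $h=0$, with $W$ arbitrary. Write $\chi(W)$ for the Holevo information of $W$ with independent inputs drawn from $p$, and define
\[
\alpha_c=\sup\{\alpha:\ \cB_*(\alpha,0)=\alpha\chi(W)\}.
\]

\begin{corollary}
Let $C$ be the output of a new factor at uniformly random, known positions. If $\alpha<\alpha_c$, then $I(C;B)\to0$. If $\alpha>\alpha_c$, then $\liminf I(C;B)>0$.
\end{corollary}

\begin{proof}
We have $\partial_\alpha I_n/n=I(X;C|B)=\chi(W)-I(C;B)+O(1/n)$. The function $I_n/n$ is concave in $\alpha$ and vanishes at zero. Its limit is linear on $[0,\alpha_c]$, so for $\alpha<\alpha_c$ the derivative tends to $\chi(W)$. For $\alpha>\alpha_c$ the derivative is at most $I_n/(\alpha n)$, which tends to $\cB_*(\alpha,0)/\alpha<\chi(W)$.
\end{proof}

For the generator-matrix code on a channel whose two outputs differ, $\alpha_c$ is exactly the density at which some measurement on $B$ begins to predict a fresh parity $z$ better than chance. To see this, let $\Delta_B$ and $\Delta_C$ be half the differences of the states of $B$ and $C$ for the two values of $z$. The optimal bias is $\|\Delta_B\|_1$, and $\rho_{BC}-\rho_B\otimes\rho_C=\Delta_B\otimes\Delta_C$, both up to $o(1)$. Pinsker's inequality and the bound $I(C;B)\le I(z;B)$ show that the bias and $I(C;B)$ vanish together.

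\section{Discussion}

We have shown that BP with quantum messages determines the Holevo information of sparse factor graphs with independent, uniformly placed factors, for arbitrary finite-dimensional outputs. The loops enter only through the choice of fixed point, and the Bethe functional makes that choice.

Several questions remain. Our factors are placed independently, so regular LDPC ensembles are not covered, and they would need a version of Lemma~\ref{lem:ring} for prescribed degrees. Corollary~\ref{cor:exit} identifies the entropy of a single variable. Does the whole channel $a_n$ converge to the minimizer for almost every $h$? This would also determine the Helstrom error.

For mixed outputs we have no bound on the dimension needed to approximate the minimizer, so it is open how efficiently $\cB_*$ can be evaluated. Finally, our variables are classical. It would be very interesting to find a corresponding formula for the coherent information of sparse quantum codes under general noise.

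\end{document}
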